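# Identification and Estimation of Network Models with Unobserved Covariates and an Unknown Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network models with nonparametric unobserved heterogeneity take two things as given: the covariates whose effects are to be measured, and the link function. We ask whether one large network determines both. Agents have a degree effect and an unknown number of dependent continuous traits, none of them observed, which enter an additive index through unknown homophily functions. We show that variation in the degree effects identifies the link, whatever the continuous form of latent homophily. We then show that the contributions of the separate irreducible traits are identified if and only if at most one trait enters quadratically. Neither result requires differentiability or a rectangular support. The link can be estimated by linear programming, at the rate at which the network can be denoised and its latent space covered. The number of traits and their contributions can be estimated consistently.

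**Keywords:** network data, homophily, link function, latent traits

## 1 Introduction

Agents sort on many characteristics, and a network data set records few of them. Zeleneev (2026) shows how to separate the effect of recorded characteristics $X$ from arbitrary sorting on unrecorded ones $\nu$, when the mean outcome of a pair is $F(h(X_i,X_j)+g(\nu_i,\nu_j))$. That analysis needs $X$ to be observed and $F$ to be known. Both requirements look unavoidable. Since $g$ is unspecified, it seems able to absorb a missing covariate, and then also a change of link.

We ask how much is really lost when both are dropped. Suppose that

$$Y_{ij}=F\big(\alpha_i+\alpha_j+g(\xi_i,\xi_j)\big)+\varepsilon_{ij},\qquad g(\xi_i,\xi_j)=\sum_{k=1}^K g_k(\xi_{ik},\xi_{jk}).\tag{1.1}$$

Here $\alpha_i$ is a degree effect, as in Graham (2017), and $\xi_{ik}\in\mathbb R^{d_k}$ is the $k$-th *trait* of agent $i$. Only the outcomes are observed. The link $F$, the number of traits, their dimensions, the functions $g_k$ and the distribution of $(\alpha_i,\xi_i)$ are all unknown.

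**Example 1.** Let $Y_{ij}=1\{\alpha_i+\alpha_j-|X_i-X_j|-\|\nu_i-\nu_j\|\ge U_{ij}\}$, where $X_i$ is age, $\nu_i\in\mathbb R^2$ is location, and $U_{ij}$ has unknown distribution function $F$. Age, location and sociability are dependent, and some ages are absent from some locations. Our results imply that the adjacency matrix alone determines $F$ on the range of the index, up to location and scale. It also determines how much of each pair's index is due to age and how much to location. ∎

Our first result is that $F$ is identified. Two agents with the same $\xi$ rank all potential partners in the same order. Because the partners' degree effects vary, the converse also holds when the support of $\xi$ is connected. This gives a pseudo-distance for matching agents that does not involve $F$. Comparing matched agents then reveals $F$.

Our second result describes exactly what is identified about the traits. Call a trait quadratic if, in suitable units, $g_k(x,x')=\pm(x-x')^2$. Two quadratic traits can be rotated into each other. We prove that, for traits that cannot be split further, this is the only ambiguity. Quadratic homophily thus plays the part that Gaussian sources play in independent component analysis (Comon, 1994), although no independence is assumed here.

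Third, we construct estimators. The link, the degree effects and the values $g(\xi_i,\xi_j)$ are obtained from one linear program, with an explicit uniform rate. The separate traits are estimated by minimum distance. For that last step we prove consistency only, and we do not study inference.

This paper is related to three literatures. In econometrics, Gao (2020) identifies an unknown link when homophily depends on observed covariates and the only unobservable is the degree effect. Zeleneev (2026) allows general latent homophily, with a known link. We allow an unknown link and general latent homophily together. Latent space models (Hoff, Raftery and Handcock, 2002; Lubold, Chandrasekhar and McCormick, 2023) can do without covariates, but specify the link and a family of geometries.

In geometry, de Rham (1952) showed that Riemannian product decompositions are unique up to a Euclidean factor. Foertsch and Lytchak (2008), Foertsch, Lytchak and Soultanis (2025) and Lytchak (2026) extend this principle to metric spaces. Evans and Molchanov (2017) prove unique factorization of metric measure spaces into independent components. Our quadratic exception is the counterpart of the Euclidean factor.

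In representation learning, Lachapelle, Mahajan, Mitliagkas and Lacoste-Julien (2023) identify dependent latent variables that enter a smooth decoder additively. Section 2.3.1 explains why neither this result nor the geometric ones cover (1.1).

Section 2 states the identification results. Section 3 defines the estimators, and Section 4 gives their large sample properties. Section 5 returns to the model with a covariate of interest. All proofs are in the Appendix.

## 2 Identification of the Nonparametric Model

### 2.1 The model

Let $Z_i=(\alpha_i,\xi_i)$ have support $\mathcal Z$. For $z=(\alpha,x)$ and $z'=(\alpha',x')$, write

$$f(z,z')=\alpha+\alpha'+g(x,x'),\qquad p(z,z')=F(f(z,z')),\qquad Y^*_{ij}=p(Z_i,Z_j).$$

**Assumption 1.** The $Z_i$ are i.i.d. Given all of them, the errors $\varepsilon_{ij}=\varepsilon_{ji}$, $i<j$, are independent, with laws depending only on $(Z_i,Z_j)$, mean zero and uniformly bounded variances. Only $\{Y_{ij}\}_{i\ne j}$ is observed.

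**Assumption 2.**

(i) $F$ is continuous and strictly increasing.

(ii) The support $\mathcal E\subset\mathbb R^d$ of $\xi$ is compact. The function $g$ is continuous and symmetric, $g(x,x)=0$, and distinct points $x$ have distinct rows $g(x,\cdot)$.

(iii) $\mathcal Z=\{(\alpha,x):x\in\mathcal E,\ \underline\alpha(x)\le\alpha\le\overline\alpha(x)\}$ for continuous functions $\underline\alpha<\overline\alpha$.

(iv) Let $J(x,x')$ be the interval of values of the index for agents with traits $x$ and $x'$. The union of the interiors of these intervals is $(0,1)$.

The condition $g(x,x)=0$ is a normalization, since $g(x,x)/2$ can be moved into $\alpha$. Condition (iii) says that agents with the same traits still differ in sociability. The range of that variation may be small and may move with $\xi$. Condition (iv) fixes location and scale and excludes gaps in the range of the index. If $\mathcal E$ is connected, it is only a normalization.

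Two models are *observationally equivalent* if they give the same distribution of $\{Y_{ij}\}_{i<j\le n}$ for every $n$. Objects of the second model carry a tilde.

### 2.2 Identification of $F$

For types $a,b\in\mathcal Z$, define the *reversal distance*

$$r(a,b)=\max_{z,z'\in\mathcal Z}\min\{p(a,z)-p(a,z'),\ p(b,z')-p(b,z)\}\ge0.\tag{2.1}$$

It is positive exactly when $a$ and $b$ rank some two partners in opposite orders. Write $\operatorname{osc}u=\max u-\min u$.

**Lemma 1.** *Suppose Assumption 2 holds.*

*(i) If $a$ and $b$ have the same $\xi$, then $r(a,b)=0$.*

*(ii) If $r(a,b)=0$, then $f(a,\cdot)-f(b,\cdot)$ is locally constant. If $\mathcal E$ is also connected, $a$ and $b$ have the same $\xi$.*

*(iii) If $\mathcal E$ is connected and $F^{-1}$ is Lipschitz on $F([0,1])$, there is $C_0$ such that $\operatorname{osc}\{f(a,\cdot)-f(b,\cdot)\}\le C_0\,r(a,b)$ for all $a,b$.*

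For matched agents, $F^{-1}(p(a,z))-F^{-1}(p(b,z))$ does not depend on $z$. This functional equation determines $F$.

**Theorem 1.** *If two observationally equivalent models satisfy Assumptions 1 and 2, then $\tilde F=F$ on $[0,1]$. Moreover, there is a homeomorphism $\varphi:\mathcal E\to\tilde{\mathcal E}$ such that $\tilde g(\varphi(x),\varphi(x'))=g(x,x')$ and $(\alpha,\varphi(\xi))$ has the distribution of $(\tilde\alpha,\tilde\xi)$.*

Theorem 1 does not use the additive form of $g$. Matching on agreement of rankings appears in preference completion (Katz-Samuels and Scott, 2018). Recovering a scale from additive shifts is the method of conjoint measurement (Luce and Tukey, 1964) and of Gao (2020). What connects them here is Lemma 1(ii): the partners' degree effects turn agreement of rankings into a constant difference of indices.

### 2.3 Identification of the traits

Let $U$ be the interior of $\mathcal E$. Let $U_k$ and $\mathcal E_k$ be the projections of $U$ and $\mathcal E$ on the $k$-th trait.

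**Assumption 3.**

(i) $U$ is connected and dense in $\mathcal E$.

(ii) $g(x,x')=\sum_{k=1}^Kg_k(x_k,x_k')$, where $x_k\in\mathbb R^{d_k}$ with $d_k\geq1$. Each $g_k$ is continuous and symmetric, and $g_k(x_k,x_k')=0$ if and only if $x_k=x_k'$.

Condition (i) allows the support to be a thin curved band, so that most combinations of traits never occur. Condition (ii) allows homophily in some traits and heterophily in others.

Two traits can always be merged into one vector-valued trait, so we need a notion of a trait that cannot be divided. A *split* of trait $k$ is an identity $g_k=q_1+q_2$ on $U_k^2$ with the following properties. The functions $q_1,q_2$ are continuous, symmetric and zero on the diagonal. Every point of $U_k$ has a neighborhood in which any two points $a,b$ have a *hybrid* $c\in U_k$, meaning that

$$q_1(c,\cdot)=q_1(a,\cdot),\qquad q_2(c,\cdot)=q_2(b,\cdot).$$

The trait is *irreducible* if every split has $q_1=0$ or $q_2=0$.

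**Lemma 2.** *Under Assumption 3, every scalar trait is irreducible. So is a trait of any dimension with $g_k(x,x')=c\|x-x'\|^\zeta$, where $c\neq0$ and $\zeta>0$ is not an even integer.*

A trait is *quadratic* if $g_k(x,x')=\sigma_k(\ell_k(x)-\ell_k(x'))^2$ for a continuous real function $\ell_k$ and a sign $\sigma_k$. Then $\ell_k$ is injective, so $d_k=1$. Collect the functions $\ell_k$ of the quadratic traits in a vector $\ell$, and their signs in a diagonal matrix $\Sigma$.

**Theorem 2.** *Consider two observationally equivalent models that satisfy Assumptions 1–3 and have irreducible traits. Identify $\tilde{\mathcal E}$ with $\mathcal E$ through the map $\varphi$ of Theorem 1. Then $\tilde K=K$, and the traits can be relabeled so that:*

*(i) the same traits are quadratic in both models, and $\tilde g_k=g_k$ on $\mathcal E^2$ for every other trait;*

*(ii) $\tilde\ell=O\ell+c$ for a vector $c$ and a matrix $O$ with $O'\tilde\Sigma O=\Sigma$.*

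*Conversely, every $O$ with $O'\Sigma O=\Sigma$ gives such a model for the same agents and outcomes. Hence all trait-specific terms are identified up to labels if and only if at most one trait is quadratic.*

Since $g_k$ vanishes exactly when two agents share trait $k$, part (i) also identifies the trait itself, up to a continuous change of units. The exceptional functional form is a familiar one: it is the form used in the Monte Carlo design of Zeleneev (2026, Section 6.1).

The proof runs as follows. Each model lets us form hybrids of nearby agents. If the two models divide the traits differently, alternating their hybrid operations translates an open set of rows $g(x,\cdot)$ by a fixed function. Small translations produce straight segments of rows. Symmetry of $g$ then shows that the relevant directions are the same throughout $U$, and such a direction is a quadratic trait.

**Remark 2.1.** Degree heterogeneity cannot be dropped. Let $\alpha\equiv0$, let $(x,y)$ range over a disk of diameter one, and put $s=x+y$, $t=x-y$. Then

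$$\exp\{\ln\cos(x-x')+\ln\cos(y-y')\}=1+\tfrac12\{\cos(s-s')-1\}+\tfrac12\{\cos(t-t')-1\}.$$

One network is thus generated both by an exponential link and by a linear link, with different non-quadratic traits. The degree effects, usually a nuisance, are what excludes such examples.

#### 2.3.1 Comparison with the existing approaches to identification

The metric decomposition theorems, including the most general ones in Lytchak (2026), would apply to (1.1) if $F$ were known, each $\sqrt{-g_k}$ were a metric, and the support were a full Cartesian product in both models. Theorem 2 needs none of these conditions. The absence of a product support is the main difficulty. Hybrids exist only locally, so it must be proved that an ambiguity in one part of the population extends to all of it. The local Riemannian theorem does not help, because a product of one-dimensional Riemannian metrics is always flat.

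For known $F$, the map $x\mapsto g(x,\cdot)$ is an additive decoder. The argument of Lachapelle et al. (2023) allows general supports. It gives a sufficient condition, which requires two derivatives and a linear independence condition on them at every point. This excludes $|x-x'|$, and any trait whose rows are straight over part of its range. By using the symmetry of network data, Theorem 2 gives a necessary and sufficient condition for functions that are only continuous.

## 3 Estimation of the Nonparametric Model

We start from a symmetric matrix $\hat Y^*$, diagonal included, such that

$$\max_{i,j}|\hat Y^*_{ij}-Y^*_{ij}|=O_p(\delta_n),\qquad\delta_n\to0.\tag{3.1}$$

Section 4.2 verifies (3.1) for a particular estimator.

### 3.1 Estimation of $F$

The sample reversal distance is

$$\hat r_{ij}=\max_{u,v}\min\{\hat Y^*_{iu}-\hat Y^*_{iv},\ \hat Y^*_{jv}-\hat Y^*_{ju}\}.$$

Let $\hat y_0$ and $\hat y_1$ be the smallest and largest entries of $\hat Y^*$, and let $M_n\geq 1$ be a tuning constant. Consider nondecreasing $M_n$-Lipschitz functions $\Lambda:\mathbb R\to[0,1]$ with $\Lambda(\hat y_0)=0$ and $\Lambda(\hat y_1)=1$. The estimator $\hat\Lambda$ of $F^{-1}$ minimizes

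$$\mathcal C(\Lambda)=\max_{i,j,u,v}\Big\{\big|\Lambda(\hat Y^*_{iu})-\Lambda(\hat Y^*_{iv})-\Lambda(\hat Y^*_{ju})+\Lambda(\hat Y^*_{jv})\big|-M_n\hat r_{ij}\Big\}.\tag{3.2}$$

The criterion asks well-matched agents to have nearly parallel rows on the index scale. Only the values of $\Lambda$ at the entries of $\hat Y^*$ matter, so this is a linear program with $O(n^2)$ unknowns and $O(n^4)$ constraints. It does not use $K$ or $d$. We set

$$\hat\alpha_i=\hat\Lambda(\hat Y^*_{ii})/2,\qquad\hat g_{ij}=\hat\Lambda(\hat Y^*_{ij})-\hat\alpha_i-\hat\alpha_j.$$

### 3.2 Estimation of the traits

Let $\Theta$ be a family of structures $\theta=(\mathcal E^\theta;g^\theta_1,\dots,g^\theta_{K^\theta})$ of bounded dimension, each satisfying Assumption 3 with irreducible traits. The supports are compact subsets of unit cubes, and the functions are continuous on the whole cubes. We require $\Theta$ to be compact under Hausdorff convergence of supports and uniform convergence of functions, for each list of trait dimensions.

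For example, one can take scalar traits, convex supports containing a ball of radius $c$, and $C$-Lipschitz functions with $|g_k(x,x')|\ge c|x-x'|^2$ on $\mathcal E_k$.

Choose $\hat\theta\in\Theta$ and $\hat x_1,\dots,\hat x_n\in\mathcal E^{\hat\theta}$ to minimize

$$\max_{i,j}|\hat g_{ij}-g^\theta(x_i,x_j)|+\max_{x\in\mathcal E^\theta}\min_i\|x-x_i\|.\tag{3.3}$$

The second term makes the fitted agents fill the fitted support. Write $\hat K=K^{\hat\theta}$ and $\hat g_{k,ij}=g_k^{\hat\theta}(\hat x_{ik},\hat x_{jk})$. Unlike (3.2), this problem is not convex.

## 4 Large Sample Theory

**Assumption 4.**

(i) $\mathcal E$ is connected, $g$ is Lipschitz, and $F$ is bi-Lipschitz on $[0,1]$.

(ii) For some $c>0$, $\mathbb P(\|Z-z\|\le\rho)\ge c\rho^{d+1}$ for all $z\in\mathcal Z$ and $\rho\in(0,1]$.

(iii) The errors are conditionally sub-Gaussian with a uniform constant.

### 4.1 Rate of convergence for $\hat\Lambda$

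**Theorem 3.** *Suppose Assumptions 1, 2 and 4 and condition (3.1) hold. There is a constant $M_0$, depending on the model, such that if $M_n\ge M_0$ for large $n$, then*

$$\sup_{t\in[0,1]}|\hat\Lambda(F(t))-t|+\max_i|\hat\alpha_i-\alpha_i|+\max_{i,j}|\hat g_{ij}-g(\xi_i,\xi_j)|=O_p\Big(M_n\big\{\delta_n+(\ln n/n)^{1/(d+1)}\big\}\Big).$$

With a known link, the plug-in estimator $F^{-1}(\hat Y^*_{ij})$ of the index has error $O_p(\delta_n)$. For a large constant $M_n$, not knowing the link therefore adds only the covering radius of the sampled types. The choice $M_n=\ln n$ is always valid and costs a logarithm.

### 4.2 A rate for the first step

We use the two-sided estimator of Zeleneev (2026, Section 4.3), which builds on Zhang, Levina and Zhu (2017). Let $\hat{\mathcal N}_i$ have $m=\lceil(n\ln n)^{1/2}\rceil$ elements: agent $i$ and the agents $i'$ with the smallest values of

$$\max_{u\ne i,i'}\Big|\sum_{v\ne i,i',u}(Y_{iv}-Y_{i'v})Y_{uv}\Big|.$$

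Let $\hat Y^*_{ij}$ average $Y_{i'j'}$ over the distinct unordered pairs with $i'\in\hat{\mathcal N}_i$, $j'\in\hat{\mathcal N}_j$ and $i'\ne j'$.

**Lemma 3.** *Under Assumptions 1, 2 and 4, this estimator satisfies (3.1) with $\delta_n=(\ln n/n)^{1/(2(d+1)(d+3))}$.*

We make no claim that this rate is sharp. Any better first step can be used in Theorem 3.

### 4.3 Uniformly consistent estimation of the traits

**Theorem 4.** *Suppose the hypotheses of Theorem 3 hold and its rate tends to zero. Suppose the true structure belongs to $\Theta$ and has at most one quadratic trait. Then $\mathbb P(\hat K=K)\to1$ and*

$$\min_\pi\max_{k,i,j}|\hat g_{\pi(k),ij}-g_k(\xi_{ik},\xi_{jk})|=o_p(1),$$

*where $\pi$ ranges over relabelings of the traits.*

## 5 Extensions

Consider the model with a covariate of interest and latent homophily,

$$Y^*_{ij}=F\big(\alpha_i+\alpha_j+h(X_i,X_j)+g_2(\nu_i,\nu_j)\big).\tag{5.1}$$

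### 5.1 An observed covariate

Theorem 1 applies with $\xi=(X,\nu)$ whenever Assumptions 1 and 2 hold, and these allow $X$ to be discrete. Thus $F$ is identified up to location and scale. Knowledge of $F$ is the starting point of the single index analysis in Zeleneev (2026, Section 5.1). With degree heterogeneity, it need not be assumed.

### 5.2 A missing covariate with reducible heterogeneity

When $X$ is missing, one may not wish to assume that $\nu$ is irreducible. The network still confines $h$ to a finite list.

**Corollary 1.** *Consider models (5.1) satisfying Assumptions 1–3, with $X$ scalar and $h$ not quadratic. Fix one, with $\nu\in\mathbb R^{d-1}$. As the observationally equivalent model and the identification $\varphi$ vary, $\tilde h$ ranges over at most $d$ functions on $\mathcal E^2$. If $\nu$ is irreducible and $d\ge3$, then $\tilde h=h$.*

The bound is attained when $\nu$ consists of $d-1$ scalar non-quadratic homophilous traits. The network cannot say which of the $d$ traits the researcher calls $X$.

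## Appendix A. Proofs

Throughout, $\tau=\min(\overline\alpha-\underline\alpha)>0$. We use the following fact, obtained by evaluating at $x$ and at $y$. If $q$ is symmetric and zero on the diagonal, then

$$q(x,\cdot)-q(y,\cdot)\text{ constant}\quad\Longrightarrow\quad q(x,y)=0\ \text{ and }\ q(x,\cdot)=q(y,\cdot).\tag{A.1}$$

### A.1 Proofs of the results of Section 2.2

**Lemma A.1.** *Let $\kappa,\tilde\kappa$ be continuous symmetric kernels on compact metric spaces $A,\tilde A$, each with distinct rows at distinct points. Let $R\subset A\times\tilde A$ be compact and project onto both spaces. If $\kappa(a,b)=\tilde\kappa(\tilde a,\tilde b)$ for all $(a,\tilde a),(b,\tilde b)\in R$, then $R$ is the graph of a homeomorphism.*

*Proof.* Two points related to the same point have the same row, so they coincide. A bijection between compact spaces with a compact graph is a homeomorphism. ∎

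**Lemma A.2.** *If $0\le s\le\tau$ and $[t-s,t+s]\subset J(x,x')$, there are types $a,b$ with trait $x$ and types $z,z'$ with trait $x'$ such that*

$$f(a,z)=t-s,\qquad f(a,z')=f(b,z)=t,\qquad f(b,z')=t+s.$$

*Proof.* Let $\alpha\in[\underline\alpha(x),\overline\alpha(x)-s]$ and $\alpha'\in[\underline\alpha(x'),\overline\alpha(x')-s]$. The index then ranges over $[\min J,\max J-2s]$, which contains $t-s$. Choose $a,z$ accordingly, and raise their degree effects by $s$ to obtain $b,z'$. ∎

**Proof of Lemma 1.** In (i), the two index differences underlying (2.1) sum to zero. The two terms of the minimum therefore cannot both be positive.

For (ii) and (iii), let $\mu=(\underline\alpha+\overline\alpha)/2$ and $v_a(x)=\mu(x)+g(\xi_a,x)$, where $\xi_a$ is the trait of $a$. By uniform continuity, there is $\rho>0$ such that $|v_a(x)-v_a(x')|\le\tau/2$ for all $a$ whenever $\|x-x'\|\le\rho$.

For such $x,x'$, put $A=v_a(x)-v_a(x')$ and $B=v_b(x)-v_b(x')$. Order $x,x'$ so that $A\ge B$. The types $z=(\mu(x)-(A+B)/2,\,x)$ and $z'=(\mu(x'),x')$ belong to $\mathcal Z$, and

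$$f(a,z)-f(a,z')=f(b,z')-f(b,z)=\frac{A-B}{2}=\frac{|u(x)-u(x')|}{2},$$

where $u=g(\xi_a,\cdot)-g(\xi_b,\cdot)$. Hence $r(a,b)=0$ makes $u$ locally constant. If $\mathcal E$ is connected, $u$ is constant, and (A.1) gives $\xi_a=\xi_b$.

If $F^{-1}$ is $L$-Lipschitz, the display gives $|u(x)-u(x')|\le2Lr(a,b)$. In a compact connected set, any two points are joined by a chain with steps at most $\rho$ and uniformly bounded length. This proves (iii). ∎

**Proof of Theorem 1.** For every finite simple graph $H$,

$$\mathbb E\prod_{\{i,j\}\in H}Y_{ij}=\mathbb E\prod_{\{i,j\}\in H}p(Z_i,Z_j).$$

We use Theorem 2.1 of Borgs, Chayes and Lovász (2010). Consider two bounded symmetric measurable kernels on standard probability spaces, in each of which the rows of distinct points differ on a set of positive measure. If all the moments above agree, there is a measure-preserving bijection $T$, defined up to null sets, that carries one kernel to the other almost everywhere.

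The rows of $p$ are distinct by (A.1). Being continuous, they differ on sets of positive measure, so the theorem applies. Let $R$ be the support of $(Z,T(Z))$. It projects onto $\mathcal Z$ and $\tilde{\mathcal Z}$, and by continuity the kernels agree on $R\times R$. By Lemma A.1, we may take $T$ to be a homeomorphism with $\tilde p(Tz,Tz')=p(z,z')$ everywhere. Thus $T$ preserves the reversal distance, and

$$\tilde f(Tz,Tz')=\psi(f(z,z')),$$

where $\psi=\tilde F^{-1}\circ F$ is an increasing homeomorphism of $[0,1]$.

Take $a,b,z,z'$ as in Lemma A.2. Then $\tilde r(Ta,Tb)=r(a,b)=0$. By Lemma 1(ii), $\tilde f(Ta,T\cdot)-\tilde f(Tb,T\cdot)$ is locally constant. It is therefore constant on the segment from $z$ to $z'$, which gives

$$\psi(t-s)-2\psi(t)+\psi(t+s)=0.$$

A continuous function whose second differences vanish for all small steps is affine. So $\psi$ is affine on each $J(x,x')$. By Assumption 2(iv), it is affine on $[0,1]$, and hence it is the identity.

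Thus $\tilde F=F$. Setting $z'=z$ in the identity for $\tilde f$ shows that $T$ preserves $\alpha$, and therefore also $g$. Lemma A.1, applied to the pairs of traits of $z$ and $Tz$, gives $\varphi$. ∎

### A.2 Proofs of the results of Sections 2.3 and 5.2

**Proof of Lemma 2.** Consider a split, and a small ball $N\subset U_k$ on which hybrids exist. We claim that one of the maps $a\mapsto q_1(a,\cdot)$ and $a\mapsto q_2(a,\cdot)$ is constant on $N$.

Suppose first that $d_k=1$. Let $A_1,A_2$ be the images of $N$ under these maps, with the topology of pointwise convergence. Both are connected. By (A.1) and compactness, $c\mapsto g_k(c,\cdot)|_{U_k}$ is a homeomorphism of $\mathcal E_k$ onto its image. Forming hybrids therefore defines a continuous injection $A_1\times A_2\to\mathbb R$. If both factors have more than one point, their product stays connected when any one point is removed. It then admits no such injection, which proves the claim.

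For the power function, let $c$ and $c'$ be the hybrids of $(a,b)$ and $(b,a)$. Then

$$g_k(c,\cdot)+g_k(c',\cdot)=g_k(a,\cdot)+g_k(b,\cdot).$$

Comparing the points at which the two sides fail to be $C^\infty$ gives $c\in\{a,b\}$. So any two points of $N$ share their $q_1$-row or their $q_2$-row. If two points have different $q_1$-rows, they share a $q_2$-row, and every third point must share it too. The claim follows.

The two maps cannot both be constant near a point, because $g_k$ has distinct rows. Since $U_k$ is connected, one of them is constant on all of $U_k$. By (A.1), that part of the split is zero. ∎

#### A.2.1 Auxiliary lemmas

Assume that $\mathcal E$ is compact and Assumption 3 holds. A *box* is a product of open balls, one for each trait, contained in $U$.

If $\sum_ku_k(x_k)$ is constant on $U$ and the $u_k$ are continuous, then each $u_k$ is constant. Indeed, varying $x_k$ in a box shows that $u_k$ is locally constant on the connected dense set $U_k$. We call this fact *additive uniqueness*.

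Let $\mathbb B$ be the space of continuous functions on $\mathcal E$ modulo constants, with the norm $\operatorname{osc}$. Let $[x]_k\in\mathbb B$ be the class of $y\mapsto-\frac12g_k(x_k,y_k)$, and let $[x]=\sum_k[x]_k$. By additive uniqueness and (A.1), the maps $x\mapsto[x]$ and $x_k\mapsto[x]_k$ are injective. They are therefore homeomorphisms onto their images. We identify $x$ with $[x]$, so that $\mathcal E$ is a compact subset of $\mathbb B$. *From here to the end of Section A.2, sums and differences of points are taken in $\mathbb B$.*

Let $V$ be the linear span of $\{a-b:a,b\in U\}$. For $v=\sum_ic_ia_i$ and $w=\sum_je_jb_j$ with $\sum c_i=\sum e_j=0$, put

$$\langle v,w\rangle=-\tfrac12\sum_{i,j}c_ie_j\,g(a_i,b_j)=\sum_je_jv(b_j)=\sum_ic_iw(a_i).$$

The last two expressions show that this symmetric bilinear form is well defined. It is nondegenerate, because $\langle v,a-b\rangle=v(a)-v(b)$. It need not be definite.

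Define $P_kv=\sum_ic_i[a_i]_k$, which is well defined by additive uniqueness. For $a,b$ in a box, $b+P_k(a-b)$ is the point obtained from $b$ by replacing $b_k$ with $a_k$. Chains of boxes then show that $P_kV\subset V$. The $P_k$ are self-adjoint idempotents, with

$$\sum_kP_k=I,\qquad P_kP_m=0\ \ (k\ne m),\qquad\langle P_k(a-b),a-b\rangle=g_k(a_k,b_k).\tag{A.2}$$

A *splitting* is a self-adjoint idempotent $Q$ on $V$ with the following property. For every $x\in U$, the point $b+Q(a-b)$ belongs to $\mathcal E$ for $a,b$ near $x$, and it tends to $x$ as $a,b\to x$. Each $P_k$ is a splitting. A product of two commuting splittings is a splitting, as one sees by applying the two operations in turn.

**Lemma A.3.** *If trait $k$ is irreducible and $R$ is a splitting with $R=RP_k$, then $R\in\{0,P_k\}$.*

*Proof.* Taking adjoints gives $R=P_kR$. So $R_1=R$ and $R_2=P_k-R$ are self-adjoint idempotents with $R_2R_1=0$. Define

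$$q_j(a_k,b_k)=\langle R_j(a-b),a-b\rangle=\langle R_j(a-b),R_j(a-b)\rangle,\qquad j=1,2.$$

The second expression depends only on $a_k,b_k$, and the first shows continuity. By (A.2), $q_1+q_2=g_k$.

For $a,b$ near a point of $U$, the point $c=b+R(a-b)$ lies in $U$ and satisfies $R_1(c-a)=R_2(c-b)=0$. Hence $c_k$ is a hybrid of $a_k,b_k$, and $(q_1,q_2)$ is a split. So some $q_j$ vanishes. By polarization and nondegeneracy, $R_j=0$. ∎

For $x\in U$, define the set of *flat directions*

$$L(x)=\{\gamma\in\mathbb B:\ \text{for some }\rho>0,\ s+t\gamma\in\mathcal E\text{ whenever }s\in\mathcal E,\ \|s-x\|<\rho,\ |t|<\rho\}.$$

**Lemma A.4.**

*(i) $L(x)$ is a subspace of $V$ of dimension at most $d$, and every splitting maps it into itself.*

*(ii) $L_k(x):=P_kL(x)$ depends only on $x_k$, and the form is definite on it.*

*(iii) Fix $\rho>0$. Let $\Gamma$ be the set of $\gamma\in\mathbb B$ such that $s\pm\gamma\in\mathcal E$ for all $s\in\mathcal E$ with $\|s-x\|<\rho$. Every sufficiently small element of $\Gamma$ belongs to $L(x)$.*

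*Proof.* (i) Composing translations shows that $L(x)$ is a subspace. It lies in $V$ because $x+t\gamma\in U$ for small $t$. Any $m$ independent flat directions give a continuous injection of an $m$-cube into $\mathcal E\subset\mathbb R^d$, so $m\le d$ by invariance of domain. Finally, $s+tQ\gamma=s+Q((s+t\gamma)-s)$ belongs to $\mathcal E$ for $s$ near $x$ and $t$ small.

(ii) By (i), $L_k(x)=L(x)\cap P_kV$. A vector $\gamma\in P_kV$ belongs to $L(x)$ if and only if, for $s_k$ near $x_k$ and $t$ small, $[s]_k+t\gamma=[y]_k$ for some $y_k\in\mathcal E_k$. Necessity follows by applying $P_k$. For sufficiency, $y_k$ is close to $x_k$, so replacing $s_k$ with $y_k$ gives a point of $U$, and this point is $s+t\gamma$.

This criterion involves only $x_k$. If $\gamma\in L_k(x)$ is nonzero, taking $s=x$ and small $t\neq0$ gives $t^2\langle\gamma,\gamma\rangle=g_k(y_k,x_k)\ne0$. A form with no nonzero null vector is definite.

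(iii) The argument is the one used for Cartan's closed subgroup theorem. Shrinking $\rho$ only enlarges $\Gamma$. Using a basis of $L(x)$, we may therefore assume that $\Gamma$ contains every element of $L(x)$ of norm less than $\rho$.

Suppose $\gamma_n\in\Gamma\setminus L(x)$ and $\gamma_n\to0$. Subtract from $\gamma_n$ a nearest point of $L(x)$, obtaining $\eta_n\to0$ with $\operatorname{dist}(\eta_n,L(x))=\|\eta_n\|>0$. For large $n$, we have $s\pm\eta_n\in\mathcal E$ whenever $s\in\mathcal E$ and $\|s-x\|<\rho/2$. By induction,

$$s+j\eta_n\in\mathcal E\quad\text{for }s\in\mathcal E,\ \|s-x\|<\rho/4,\ \text{and integers }|j|\le m_n:=\lfloor\rho/(4\|\eta_n\|)\rfloor.$$

Since $x+m_n\eta_n$ lies in the compact set $\mathcal E$, a subsequence of $m_n\eta_n$ converges to some $\eta$ with $\operatorname{dist}(\eta,L(x))=\rho/4$. For $|t|\le1$ we have $\lfloor tm_n\rfloor\eta_n\to t\eta$, so $s+t\eta\in\mathcal E$. Thus $\eta\in L(x)$, a contradiction. ∎

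**Lemma A.5.** *If trait $k$ is irreducible and not quadratic, then every splitting $Q$ commutes with $P_k$, and $P_kQ\in\{0,P_k\}$.*

*Proof.* Fix $m\ne k$. Put $B=P_kQP_m$, with adjoint $B^*=P_mQP_k$. We show that $B=0$.

*Step 1: $B$ produces flat directions.* Let $s,u,v$ be near $x\in U$. Form in turn

$$a=s+P_m(u-s),\quad b=s+P_m(v-s),\quad c=b+Q(a-b),\quad e=s+P_k(c-s).$$

All four points lie in $\mathcal E$, and they tend to $x$ as $s,u,v\to x$. Since $a-b=P_m(u-v)$ and $P_k(b-s)=0$, we have $e=s+B(u-v)$. Exchanging $u$ and $v$ gives $s-B(u-v)\in\mathcal E$. By Lemma A.4(iii),

$$B(u-v)\in L_k(x)\quad\text{for all }u,v\text{ close enough to }x.\tag{A.3}$$

*Step 2: the space $BL_m(x)$ does not depend on $x$.* The maps $B:L_m(x)\to L_k(x)$ and $B^*:L_k(x)\to L_m(x)$ are adjoint maps between finite-dimensional definite spaces. They therefore have the same rank. Also $BB^*$ and $B^*$ have the same kernel in $L_k(x)$, because $\langle BB^*\gamma,\gamma\rangle=\langle B^*\gamma,B^*\gamma\rangle$. Hence

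$$N(x):=BL_m(x)=BB^*L_k(x).$$

The first expression depends only on $x_m$, and the second only on $x_k$. So $N(x)$ is constant on every box. Since $U$ is connected, it equals one subspace $N$ throughout $U$.

*Step 3: if $B\ne0$, the trait is quadratic.* Suppose $B\neq0$. By connectedness, there is $x\in U$ such that $\gamma=B(u-x)\ne0$ for some $u$ arbitrarily close to $x$. By (A.3), we may take $\gamma\in L_k(x)$. Then

$$0\ne\langle\gamma,\gamma\rangle=\langle B^*\gamma,u-x\rangle.$$

So $B^*\gamma\ne0$, and therefore $N\ne\{0\}$.

Choose $\lambda\in N$ with $\langle\lambda,\lambda\rangle=\sigma\in\{-1,1\}$, and set $Rv=\sigma\langle\lambda,v\rangle\lambda$. This is a nonzero self-adjoint idempotent with $R=RP_k$. It is a splitting, because

$$b+R(a-b)=b+\sigma(\lambda(a)-\lambda(b))\lambda$$

and $\lambda$ is a flat direction at every point of $U$. Lemma A.3 gives $R=P_k$. By (A.2) and continuity, $g_k(a_k,b_k)=\sigma(\lambda(a)-\lambda(b))^2$. As $\lambda\in P_kV$ is a continuous function of the $k$-th trait, the trait is quadratic. This contradiction shows that $B=0$.

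Summing over $m\ne k$ gives $P_kQ=P_kQP_k$. The right side is self-adjoint, so $P_kQ=QP_k$. Lemma A.3, applied to the splitting $P_kQ$, completes the proof. ∎

#### A.2.2 Proof of Theorem 2

By invariance of domain, $d=\tilde d$ and $\varphi(U)=\tilde U$. The two models thus share $V$, its form and its splittings. Let $Q_l$ be the projections of the second model.

Let trait $k$ of the first model be non-quadratic. Since $P_k=\sum_lP_kQ_l$, Lemma A.5 gives $P_kQ_l=Q_lP_k=P_k$ for some $l$. Lemma A.3, applied in the second model, gives $P_k=Q_l$. By (A.2) and continuity, $g_k=\tilde g_l$ on $\mathcal E^2$. In particular, trait $l$ is not quadratic. Exchanging the models, we obtain a bijection between their non-quadratic traits.

The remaining projections therefore have the same sum in both models. For a quadratic trait,

$$P_k(a-b)=\sigma_k(\ell_k(a_k)-\ell_k(b_k))\,\ell_k.$$

So the components of $\ell$ and those of $\tilde\ell$ are two bases of the same space of functions modulo constants. Hence $\tilde K=K$ and $\tilde\ell=O\ell+c$. The sums of the quadratic terms agree, and the differences $\ell(a)-\ell(b)$ fill a neighborhood of zero. It follows that $O'\tilde\Sigma O=\Sigma$.

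Conversely, replace the quadratic coordinates of $\xi$ with $O\ell(\xi)$, where $O'\Sigma O=\Sigma$. This is a continuous injection of $\mathcal E$ into $\mathbb R^d$. It preserves the index and, by invariance of domain, Assumptions 2 and 3. With one quadratic trait, $O=\pm1$ and its term is unchanged. With two or more, ordinary or hyperbolic rotations give a continuum of different decompositions. ∎

#### A.2.3 Proof of Corollary 1

Each candidate $\tilde h$ corresponds to a splitting. Let $P^{(1)},\dots,P^{(m)}$ be distinct splittings of this kind. By Lemma A.5 they commute, and $P^{(i)}P^{(j)}$ belongs to both $\{0,P^{(i)}\}$ and $\{0,P^{(j)}\}$. So $P^{(i)}P^{(j)}=0$ for $i\ne j$.

Fix $x\in U$. Let $a_j$ range over a short arc through $x$ along which only the covariate of the $j$-th model changes. Forming hybrids successively shows that $x+\sum_jP^{(j)}(a_j-x)\in\mathcal E$. This defines a continuous injection of an $m$-cube into $\mathcal E$, so $m\le d$.

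Now let $\nu$ be irreducible, and let $P$ be a candidate. By Lemmas A.3 and A.5, either $PP_2=0$ or $P=P_2$. In the second case, $\tilde X$ is a continuous injective function of $\nu$, which is impossible for $d\ge3$. So $P=PP_1$, and Lemma A.3 gives $P=P_1$. ∎

### A.3 Proofs of the results of Section 4

**Proof of Theorem 3.** Let

$$\eta=\max_{i,j}|\hat Y^*_{ij}-Y^*_{ij}|+\max_{z\in\mathcal Z}\min_i\|z-Z_i\|.$$

Cover $\mathcal Z$ by $O(\rho^{-d-1})$ balls of radius $\rho$ centered in $\mathcal Z$. Each contains no agent with probability at most $\exp(-cn\rho^{d+1})$. Hence $\eta=O_p(\delta_n+(\ln n/n)^{1/(d+1)})$. The rest of the proof is deterministic and assumes that $\eta$ is small. Constants $C$ depend only on the model.

Since $p$ is Lipschitz, so is $r$, and

$$|\hat r_{ij}-r(Z_i,Z_j)|\le C\eta,\qquad|\hat y_0-F(0)|+|\hat y_1-F(1)|\le C\eta.$$

Let $\Lambda^*$ be $F^{-1}$ composed with the increasing affine map from $[\hat y_0,\hat y_1]$ onto $[F(0),F(1)]$, extended by constants. It is feasible when $M_0$ is large, and $|\Lambda^*(\hat Y^*_{ij})-f(Z_i,Z_j)|\le C\eta$. Taking $M_0\geq C_0$, Lemma 1(iii) gives

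$$\mathcal C(\hat\Lambda)\le\mathcal C(\Lambda^*)\le\max_{i,j}\,(C_0-M_n)\hat r_{ij}+C\eta\le C\eta.\tag{A.4}$$

Put $e(t)=\hat\Lambda(F(t))-t$ and take $s\le\tau$. The intervals $[\min J(x,x')+s,\ \max J(x,x')-s]$ are nonempty and vary continuously over the connected set $\mathcal E^2$. Their union is therefore $[s,1-s]$.

For $t\in[s,1-s]$, take the four types of Lemma A.2 and replace each with a nearest sampled agent. The agents replacing $a$ and $b$ have $\hat r_{ij}\le C\eta$, by Lemma 1(i). By (A.4) and the Lipschitz bound on $\hat\Lambda$,

$$|e(t-s)-2e(t)+e(t+s)|\le CM_n\eta.\tag{A.5}$$

A second difference with step $s$ is a sum of $N^2$ second differences with step $s/N$, all within $[t-s,t+s]$. Taking $N=\lceil1/\tau\rceil$ extends (A.5) to all $s\le\min(t,1-t)$, with a larger $C$.

We finish with the standard argument for the second-order case of Whitney's (1957) inequality. The normalization gives $|e(0)|+|e(1)|\le CM_n\eta$. Let $t$ maximize $|e|$, and put $s=\min(t,1-t)$. One of $t\pm s$ is an endpoint, so (A.5) gives $2|e(t)|\le|e(t)|+CM_n\eta$. Thus $\max|e|\le CM_n\eta$.

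It follows that $|\hat\Lambda(\hat Y^*_{ij})-f(Z_i,Z_j)|\le CM_n\eta$ for all $i,j$. This gives the bounds for $\hat\alpha_i$ and $\hat g_{ij}$. ∎

**Proof of Lemma 3.** We apply Lemma A.6(iii) of Zeleneev (2026), with no covariates, latent variable $Z$ and kernel $p$. Its hypotheses are the sampling scheme of Assumption 1, compact support, a Lipschitz kernel, and Assumption 4(ii)–(iii). It states that the functions $u_{ii'}=p(Z_i,\cdot)-p(Z_{i'},\cdot)$ satisfy

$$\max_i\max_{i'\in\hat{\mathcal N}_i}\int u_{ii'}^2\,dP_Z=O_p\big((\ln n/n)^{1/(2(d+1))}\big).$$

These functions are uniformly bounded and Lipschitz. So $|u_{ii'}|\ge\|u_{ii'}\|_\infty/2$ on a ball of radius proportional to $\|u_{ii'}\|_\infty$. Assumption 4(ii) then gives $\|u_{ii'}\|_\infty^{d+3}\le C\int u_{ii'}^2\,dP_Z$. Hence the average of the $Y^*_{i'j'}$ differs from $Y^*_{ij}$ by $O_p(\delta_n)$, uniformly in $i,j$.

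There are at most $n^{2m}$ possible pairs of neighborhoods. Each gives an average of at least $m(m-1)/2$ conditionally independent sub-Gaussian errors. By a union bound, the largest such average is $O_p((\ln n/m)^{1/2})=O_p((\ln n/n)^{1/4})$, which is $O_p(\delta_n)$. ∎

**Proof of Theorem 4.** At the true structure and the true traits, (3.3) is $o_p(1)$. So for every $\delta>0$, with probability approaching one, $\theta=\hat\theta$ and $R=\{(\xi_i,\hat x_i):i\le n\}$ have two properties:

- The projections of $R$ are $\delta$-dense in $\mathcal E$ and in $\mathcal E^\theta$.
- $|g(a,b)-g^\theta(a',b')|\le\delta$ for all $(a,a'),(b,b')\in R$.

Fix $\epsilon>0$. We claim that, for small $\delta$, these properties force $K^\theta=K$ and, after relabeling, agreement within $\epsilon$ of all trait-specific terms on $R\times R$.

Otherwise, take counterexamples $(\theta_m,R_m)$ with $\delta_m\to0$. Along a subsequence, the trait dimensions are constant, $\theta_m\to\theta\in\Theta$, and $R_m\to R$ in Hausdorff distance. The limit $R$ projects onto both supports, and the kernels agree on $R\times R$. Both kernels have distinct rows by Section A.2.1, so $R$ is the graph of a homeomorphism by Lemma A.1.

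The proof of Theorem 2 uses only such a homeomorphism, Assumption 3 and irreducibility. It shows that $K^\theta=K$ and that the trait-specific terms agree on $R\times R$ after relabeling. By uniform convergence, they agree within $\epsilon$ on $R_m\times R_m$ for large $m$. This is a contradiction. ∎
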